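\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\lo}{\underline{\phi}}
\newcommand{\hi}{\overline{\phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{The Exact Robustness-Efficiency Frontier of Minimum Generalized Alpha-Beta Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
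Which generating function of a generalized alpha-beta divergence gives the least worst-case asymptotic variance at a prescribed breakdown point? Roy, Basu, Ghosh and Basu (2026) proposed a power $x^{\phi^*}$, obtained by optimizing a curvature criterion under a sufficient condition against breakdown. We solve the problem for the variance and the breakdown point themselves, for all $\alpha>0$ and $\beta\ge0$, in a general class of continuous and discrete models. Every generator is matched or improved in both criteria by a sum of two powers, with exponents that depend neither on the model nor on the contamination class. We find the exact breakdown point of these generators, and from it the Pareto frontier. A single power suffices whenever some power meets the constraint, but the best exponent is in general not $\phi^*$. In a gamma scale model no power reaches breakdown point $0.45$, while $\log x+x^\phi/\phi$ reaches $1/2$ and is optimal. In the normal model of any dimension, breakdown point $1/2$ is compatible with efficiency arbitrarily close to one, without density estimation.
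\end{abstract}

\section{Introduction}

A basic problem of robust statistics is to find the most efficient estimator among those that meet a given standard of robustness. The classical solutions of \citet{huber1964} and \citet{hampel1974} use minimax variance and a bound on the influence function. When the standard is the breakdown point, the class of estimators matters. S-estimators of regression pay for a high breakdown point with efficiency \citep{ry1984}, whereas MM-estimators need not \citep{yohai1987}.

Minimum divergence estimators form a class that is available in general parametric models. Well-known members come from the density power divergence \citep{basu1998}, its logarithmic version \citep{jones2001,fe2008}, the $(\phi,\gamma)$-family joining the two \citep{jones2001}, and the bridge divergences \citep{kmb2019}. Extending work of \citet{ray2023}, \citet{roy2025} placed all of these in the generalized alpha-beta (GAB) family, indexed by two numbers $\alpha,\beta$ and a generating function $\psi$. General breakdown results for such estimators have mostly been lower bounds \citep{roy2023,jana2025}. \citet{basu1998} and \citet{riani2020} give specific calculations for the density power divergence in normal models.

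The closest work to ours is \citet{roy2026}, who posed the problem of choosing $\psi$ to minimize the worst-case variance subject to a breakdown point of at least $\eps^*$. Their Theorems 1 and 2 select $\psi(x)=x^{\phi^*}$, where
\begin{equation}\label{eq:star}
\phi^*=\frac{-\kappa}{\log(1-\eps^*)},\qquad
\kappa=\begin{cases}\beta^{-1}\log(1+\beta/\alpha),&\beta>0,\\ 1/\alpha,&\beta=0.\end{cases}
\end{equation}
Two steps separate their argument from the problem as posed. First, the breakdown constraint is replaced by an inequality derived from a lower bound. Second, for $\beta>0$, minimizing the variance is replaced by maximizing $\inf_x x\psi''(x)/\psi'(x)$, on the basis of a variance formula that omits a term (Remark~\ref{rem:var}). We solve the problem without either replacement.

\begin{informal}
Fix $\alpha>0$ and $\beta\ge0$. Every generator $\psi$ determines exponents $0\le\phi_1\le\phi_2\le\infty$ with the following property. In every model and contamination class satisfying the conditions of Sections~\ref{sec:var} and~\ref{sec:bp}, the generator
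\[
x^{\phi_1}/\phi_1+x^{\phi_2}/\phi_2
\]
has no smaller breakdown point and no larger worst-case variance than $\psi$. (See \eqref{eq:two} for the exponents $0$ and $\infty$.) Its breakdown point is given by the exact formula \eqref{eq:B}. For a single power $x^\phi$ the formula reads
\[
\min\left\{\frac12,\ \frac{e^{-\kappa/\phi}}{\rho},\ 1-\frac{e^{-\kappa/\phi}}{\tau}\right\},
\]
where $\rho$ and $\tau\ge1$ are explicit constants of the model and the contamination class.
\end{informal}

The exponent $\phi^*$ results from keeping only the last term and replacing $\tau$ by $1$. In the normal location-scatter model it is either infeasible or strictly suboptimal, at every $\eps^*$. In the gamma model used as an illustration by \citet{roy2026}, the optimum leaves the power family when $\eps^*$ is near $1/2$.

Several ingredients come from earlier work. Comparing the objective along a divergent parameter sequence with its value at a fixed parameter is the method of \citet{pb2004} and \citet{roy2023,roy2026}. The damage done by concentrated contamination was observed by \citet{basu1998}, \citet{jones2001} and \citet{kmb2019}. That growth exponents can govern breakdown points is known for regression M-estimators \citep{mm1999}. Lemma~\ref{lem}(ii) below is a relative of the comparison of certainty equivalents in \citet{pratt1964}. The main new step is an upper bound on the breakdown point of an arbitrary generator which a sum of two powers attains.

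Section~\ref{sec:pre} sets up the estimator. Sections~\ref{sec:var} and~\ref{sec:bp} treat its variance and breakdown point. Section~\ref{sec:opt} contains the optimality theorems, and Section~\ref{sec:ex} applies them. Calculations and proofs are in the appendices.

\medskip\noindent\textbf{Notation.} Throughout, $\alpha>0$, $\beta\ge0$ and $a=\alpha+\beta$. Integrals are with respect to a $\sigma$-finite measure $\mu$, and $\|h\|_a=(\int h^a)^{1/a}$. We put $c(\phi)=e^{-\kappa/\phi}$, with $c(0)=0$ and $c(\infty)=1$. This is an increasing bijection from $[0,\infty]$ to $[0,1]$, and $c(\phi^*)=1-\eps^*$. For sets of nonnegative numbers, $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

\section{Preliminaries}\label{sec:pre}

\subsection{The GAB divergence family}

A \emph{generator} is a function $\psi$ on $(0,\infty)$ such that $\Psi(y)=\psi(e^y)$ is strictly increasing, convex and $C^2$ ($C^3$ if $\beta=0$). Thus $\Psi'>0$, and $\psi(0):=\Psi(-\infty)$ lies in $[-\infty,\infty)$. For $\beta>0$ the GAB divergence is
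\[
d(f,h)=\frac{\psi(\int f^a)}{\beta a}+\frac{\psi(\int h^a)}{\alpha a}-\frac{\psi(\int f^\alpha h^\beta)}{\alpha\beta},
\]
and for $\beta=0$ it is the limiting expression. The \emph{index} of $\psi$ is the function $\phi_\psi=\Psi''/\Psi'\ge0$. Its infimum and supremum are denoted by $\lo$ and $\hi$.

For $0\le\phi_1\le\phi_2\le\infty$ with $\phi_1<\infty$, define the \emph{two-power generator} $\psi_{\phi_1,\phi_2}$, up to a constant, by
\begin{equation}\label{eq:two}
\psi_{\phi_1,\phi_2}'(x)=\begin{cases}x^{\phi_1-1}+x^{\phi_2-1},&\phi_2<\infty,\\ x^{\phi_1-1}e^x,&\phi_2=\infty.\end{cases}
\end{equation}
Its index is nondecreasing, with limits $\phi_1$ at $-\infty$ and $\phi_2$ at $+\infty$. Equal exponents give the extended $(\phi,\gamma)$-family, whose members we call \emph{powers}. The power with exponent $0$ is the logarithm.

\subsection{Minimum GAB divergence estimation}\label{sec:units}

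Let $\{f_\theta:\theta\in\Theta\}$ be positive densities, where $\Theta\subset\R^p$ is locally compact with nonempty interior. Assume that $y_\theta=\log\int f_\theta^a$ is finite and continuous. Write $\E^*_\theta$ for expectation under the escort density $f_\theta^a/\int f_\theta^a$, and put
\[
r_\theta(h)=\{\E^*_\theta(h/f_\theta)^\beta\}^{1/\beta}\quad(\beta>0),\qquad
r_\theta(h)=\exp\E^*_\theta\log(h/f_\theta)\quad(\beta=0).
\]
The last expectation is assumed to exist for the densities considered. The map $h\mapsto r_\theta(h)$ is monotone and homogeneous of degree one. Since $\beta<a$, the power mean inequality gives
\begin{equation}\label{eq:holder}
r_\theta(h)\le\|h\|_a/\|f_\theta\|_a.
\end{equation}
Define
\begin{equation}\label{eq:Gamma}
\Gamma(y,r)=\Psi(y)+a\int_0^{\log r}\Psi'(y+\beta t)\,dt,
\end{equation}
which is strictly increasing in $r$. It equals $\{a\Psi(y+\beta\log r)-\alpha\Psi(y)\}/\beta$ for $\beta>0$, and $\Psi(y)+\alpha\Psi'(y)\log r$ for $\beta=0$. In both cases
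\[
\alpha a\,d(f_\theta,h)=\psi(\|h\|_a^a)-\Gamma(y_\theta,r_\theta(h)).
\]
So the minimum divergence functional at $h$ maximizes $\Gamma(y_\theta,r_\theta(h))$.

Replacing $\mu$ by $s\mu$ leaves $r_\theta$ unchanged and adds $z=(1-a)\log s$ to $y_\theta$. We call $z\in\R$ the \emph{unit} and write the criterion as
\[
F_z(\theta;h)=\Gamma(y_\theta+z,r_\theta(h)).
\]
Worst cases are taken over the true density $g$ in the model and over $z$. This formalizes the requirement of \citet[Section 6]{roy2026} that both criteria be assessed at every value of $\int g^a$ in $(0,\infty)$. For a power the unit has no effect. The worst case over $z$ is also redundant when $a\ne1$, $\mu$ is Lebesgue measure, and the model, the contamination class and the loss are invariant under dilations of $\R^d$. Indeed, dilating all densities by $s$ preserves $r_\theta$ and adds $d(1-a)\log s$ to $y_\theta$.

\section{Influence Function and Asymptotic Variance}\label{sec:var}

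At an interior point $\theta$, let $g=f_\theta$ and
\[
u=\nabla\log f_\theta,\qquad \bar u=\E^*_\theta u,\qquad S=\cov^*_\theta(u),\qquad w=g^{a-1}\Big/\int g^a .
\]
We assume the following at each such point.
\begin{enumerate}
\item[(A1)] The log-density is $C^2$ in the parameter on a ball $U$ around $\theta$, and the function $(\sup_U f^a)\,\sup_U(1+|u|+|\nabla u|)^3$ is integrable.
\item[(A2)] $S$ is positive definite and $\E_g\{w^2(1+|u|^2)\}<\infty$.
\end{enumerate}

\begin{proposition}\label{prop:if}
Assume (A1)--(A2). With $\phi=\phi_\psi(y_\theta+z)$, put
\begin{equation}\label{eq:if}
\IF_\phi=(S+\phi\bar u\bar u^\top)^{-1}\{w(u-\bar u)+\phi(w-1)\bar u\},\qquad V_\theta(\phi)=\E_g(\IF_\phi\IF_\phi^\top).
\end{equation}
For every bounded $\zeta$ with $\E_g\zeta=0$, the stationary point $\theta(t)$ of $F_z(\,\cdot\,;g(1+t\zeta))$ near $\theta$ satisfies $\theta'(0)=\E_g(\zeta\,\IF_\phi)$. If $\beta=1$, the empirical estimating equation has consistent roots $\hat\theta_n$, and $\sqrt n(\hat\theta_n-\theta)\to_d N(0,V_\theta(\phi))$.
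\end{proposition}

Thus $\IF_\phi$ is the influence function. For $\beta\ne1$ we take its covariance as the definition of the asymptotic variance of the functional, and do not analyze a particular plug-in density estimator.

\begin{remark}\label{rem:var}
For $\beta>0$, \eqref{eq:if} agrees with the influence function in Proposition 2 of \citet{roy2026}. Their variance formula (3.6), however, drops the term of that influence function containing $\psi''$. This term reflects the sampling fluctuation of $\psi'(n^{-1}\sum_i f_\theta^\alpha(X_i))$, which has order $n^{-1/2}$. The omission explains why their Table 1 reports the variance $0.047$ in a model whose Cram\'er--Rao bound is $1/2$. By \eqref{eq:vgamma} below, that entry should be about $0.69$.
\end{remark}

Fix positive semidefinite loss matrices $W_\theta$, for instance the Fisher information. With $\theta$ ranging over the interior of $\Theta$, put
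\[
v(\phi)=\sup_\theta\operatorname{tr}\{W_\theta V_\theta(\phi)\},\qquad
\V(\psi)=\sup_{\theta,z}\operatorname{tr}\{W_\theta V_\theta(\phi_\psi(y_\theta+z))\}.
\]
We call $\V(\psi)$ the \emph{worst-case variance}.

\begin{proposition}\label{prop:worst}
Under (A1)--(A2), $V_\theta$ extends continuously to $\phi=\infty$, and
\[
\V(\psi)=\max\{v(\lo),v(\hi)\}=\max_{\lo\le\phi\le\hi}v(\phi).
\]
\end{proposition}

\section{Asymptotic Breakdown Point Analysis}\label{sec:bp}

\subsection{Notion of breakdown and assumptions}

Let $\K$ be a class of contaminating densities that contains the model, for instance the class of all densities. For $g$ in the model, $k\in\K$ and $0<\eps\le1/2$, write $g_{\eps,k}=(1-\eps)g+\eps k$. The functional \emph{breaks down} at $(\eps,g,z)$ if for every compact $C\subset\Theta$ there is $k\in\K$ with
\[
\sup_{\theta\in C}F_z(\theta;g_{\eps,k})<\sup_{\theta\in\Theta}F_z(\theta;g_{\eps,k}).
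\]
The \emph{breakdown point} $\eps(\psi)$ is the infimum of the $\eps$ at which this happens for some $(g,z)$, capped at $1/2$. Our lower bound confines all near-maximizers to one compact set, so the results do not depend on how ties are treated.

A sequence $\theta_m$ \emph{escapes} if it eventually leaves every compact subset of $\Theta$. Put $\rho_\theta=\sup_{k\in\K}r_\theta(k)\ge1$ and define
\begin{align*}
\rho_1&=\sup\{\limsup_m\rho_{\theta_m}:\ \theta_m\text{ escapes and }y_{\theta_m}\text{ has a finite limit}\},\\
\rho_2&=\sup\{\limsup_m\rho_{\theta_m}:\ y_{\theta_m}\to\infty\},\\
\tau_1(g)&=\limsup_{y_\theta\to-\infty}r_\theta(g),\qquad \tau_2(g)=\sup_\theta r_\theta(g),\\
\rho&=\max(\rho_1,\rho_2),\qquad \tau=\inf_g\tau_2(g)\ge1.
\end{align*}
The $\rho_i$ measure how strongly contamination can favor an escaping parameter. The $\tau_i$ measure how strongly the clean data can favor a competitor. None of them involves $\psi$.

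Call a sequence $k_m\in\K$ \emph{remote} if $r_\theta(g_{\eps,k_m})\to(1-\eps)r_\theta(g)$ uniformly on compact sets, for all $g$ and $\eps$. With $\bar r_\theta=\sup_{k\in\K}r_\theta(g_{\eps,k})$, we assume the following for all $g$ and $\eps$.
\begin{enumerate}
\item[(B1)] $\bar r_\theta$ is bounded on compact sets, and $\|f_\theta\|_a\,\bar r_\theta\to0$ as $y_\theta\to-\infty$.
\item[(B2)] If $\theta_m$ escapes and $\inf_m y_{\theta_m}>-\infty$, then $\limsup\bar r_{\theta_m}\le\eps\limsup\rho_{\theta_m}$.
\item[(B3)] There is a remote sequence of model densities $f_{\theta_m}$ with $y_{\theta_m}\to-\infty$.
\item[(B4)] If $0<\rho'<\rho_1$, there are $\theta_m$ with $y_{\theta_m}$ converging in $\R$ and remote $k_m$ with $r_{\theta_m}(k_m)\ge\rho'$. If $0<\rho'<\rho_2$, every sufficiently large $y$ equals $y_\theta$ for some $\theta$ with $\rho_\theta>\rho'$.
\end{enumerate}

Condition (B1) holds if $\K$ is the class of all densities and $\rho_\theta$ is bounded. Condition (B2) is a version of the usual asymptotic singularity between $g$ and escaping model densities. Condition (B4) says that the least favorable contamination is available far away, or at every large value of $y_\theta$.

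For $\beta>0$, the map $h\mapsto r_\theta(h)^{\min(\beta,1)}$ is subadditive. Hence $k_m$ is remote whenever $r_\theta(k_m)\to0$ locally uniformly, and by \eqref{eq:holder} condition (B3) reduces to $\inf_\theta\int f_\theta^a=0$. Condition (B3) excludes $a=1$ and pure location models. In those cases $y_\theta$ is constant and the estimator does not depend on $\psi$.

\subsection{A sharp bound for every generator}

Attach to a generator the two numbers
\begin{equation}\label{eq:c}
\begin{aligned}
c_1&=\sup\{r>0:\ \Gamma(y,r)\le\Psi(-\infty)\text{ for all }y\},\\
c_2&=\sup\{r>0:\ \textstyle\sup_{y\ge0}\Gamma(y,r)<\infty\}.
\end{aligned}
\end{equation}
They depend only on $(\alpha,\beta,\psi)$.

\begin{lemma}\label{lem}
Let $\psi$ be a generator and $r>0$.
\begin{enumerate}
\item[(i)] $\Gamma(y,r)\le\Psi(y+a\log r)$, and $\Gamma(y,r)\to\Psi(-\infty)$ as $y\to-\infty$.
\item[(ii)] $c(\lo)\le c_1\le c_2\le c(\hi)$ and $c_1<1$.
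\item[(iii)] If $r<c_2$, then $\Gamma(y,r)\to-\infty$ as $y\to\infty$.
\item[(iv)] If $\psi=\psi_{\phi_1,\phi_2}$, then $c_i=c(\phi_i)$. Moreover $\Gamma(y,r)>\Psi(-\infty)$ holds for all $y$ if $r>c_2$ or $\phi_1=0$, and for all sufficiently negative $y$ if $r>c_1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:bp}
Under (B1)--(B4), every generator satisfies $\eps(\psi)\le B(c_1,c_2)$, where
\begin{equation}\label{eq:B}
B(c_1,c_2)=\min\left\{\frac12,\ \frac{c_1}{\rho_1},\ \frac{c_2}{\rho_2},\ \inf_g\max_{i=1,2}\Big(1-\frac{c_i}{\tau_i(g)}\Big)\right\}.
\end{equation}
Equality holds for every two-power generator. Here $c_i/\rho_i=\infty$ if $\rho_i=0$, and $c_i/\tau_i(g)=0$ if $c_i=0$.
\end{theorem}

\section{Optimality of Efficiency and Robustness}\label{sec:opt}

\subsection{A universal complete class}

By Lemma~\ref{lem}(ii), the two exponents that control breakdown lie in $[\lo,\hi]$. By Proposition~\ref{prop:worst}, the worst-case variance already pays for that whole interval. These two facts give the main result.

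\begin{theorem}\label{thm:complete}
Let $\psi$ be any generator, and define $\phi_1\le\phi_2$ by $c(\phi_i)=c_i$, with $c_i$ as in \eqref{eq:c}. Then
\[
\eps(\psi_{\phi_1,\phi_2})\ge\eps(\psi)\qquad\text{and}\qquad\V(\psi_{\phi_1,\phi_2})\le\V(\psi),
\]
simultaneously for all loss matrices and all models and contamination classes satisfying (A1)--(A2) and (B1)--(B4).
\end{theorem}

\subsection{The Pareto frontier}

Fix $\eps^*\in(0,1/2]$. Call $\psi$ \emph{feasible} if $\eps(\psi)\ge\eps^*$, and let $\V^*$ be the infimum of $\V(\psi)$ over all feasible generators. Put
\begin{align*}
I&=\{\phi\in[0,\infty):\ \eps^*\rho\le c(\phi)\le(1-\eps^*)\tau\},\\
J&=\{\phi\in[0,\infty):\ \eps^*\rho_1\le c(\phi)\le(1-\eps^*)\min(\tau,\tau')\},
\end{align*}
where $\tau'=\inf\{\tau_1(g):(1-\eps^*)\tau_2(g)<\eps^*\rho_2\}$.

\begin{theorem}\label{thm:front}
Assume (A1)--(A2) and (B1)--(B4). The power with exponent $\phi$ is feasible if and only if $\phi\in I$.
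\begin{enumerate}
\item[(a)] Suppose $I\neq\emptyset$, that is, $\eps^*\rho<1$ and $\eps^*\rho\le(1-\eps^*)\tau$. For every feasible generator there is a feasible power with no larger worst-case variance, and
\[
\V^*=\inf_{\phi\in I}v(\phi).
\]
\item[(b)] Suppose $I=\emptyset$. A feasible generator exists if and only if $\eps^*\rho_2\le1$ and $J\ne\emptyset$. In that case define $\phi_-$ by $c(\phi_-)=\eps^*\rho_2$. Each $\phi\in J$ satisfies $\phi<\phi_-$, the generator $\psi_{\phi,\phi_-}$ is feasible, and
\[
\V^*=\inf_{\phi\in J}\V(\psi_{\phi,\phi_-})=\inf_{\phi\in J}\max\{v(\phi),v(\phi_-)\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:star}
When $I\ne\emptyset$, its upper endpoint is
\begin{equation}\label{eq:plus}
\phi_+=\frac{-\kappa}{\log(1-\eps^*)+\log\tau}\quad\text{if }(1-\eps^*)\tau<1,\qquad\phi_+=\infty\quad\text{otherwise}.
\end{equation}
Thus $\phi_+\ge\phi^*$, with equality exactly when $\tau=1$. Theorem~\ref{thm:front} returns the choice \eqref{eq:star} in the special case where $\tau=1$, $\eps^*\le1/(1+\rho)$ and $v$ is nonincreasing. The gradient of $\log r_\theta(g)$ at the true parameter is $-\bar u$. So $\tau_2(g)>1$ whenever $\bar u\ne0$, and if $\bar u=0$ the generator has no effect on the variance at $g$.
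\end{remark}

\section{Illustrations}\label{sec:ex}

In this section $\K$ is the class of all densities. Appendix~\ref{app:calc} verifies the assumptions and computes the constants. The two corollaries then follow by substitution in Theorem~\ref{thm:front}.

The first two models are dilation invariant, so the results for them hold in any one fixed unit. Like all scale families with $a\ne1$, they violate the boundedness assumption (BP4) of \citet{roy2026}, although that paper applies its theorem to scale families.

\subsection{Normal location and scatter}

Consider all nonsingular normal laws on $\R^d$, with $W_\theta$ the Fisher information. Let $0\le\beta\le1$, $a>1/2$ and $a\ne1$. Then $v$ is strictly decreasing, and
\begin{equation}\label{eq:rhonormal}
\rho_1=\rho_2=\tau=\rho=\begin{cases}
(1+\alpha)^{d/2},&\beta=1,\\
\big[a\{(1-\beta)/\alpha\}^{1-\beta}\big]^{d/(2\beta)},&0<\beta<1,\\
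(\alpha e^{1/\alpha-1})^{d/2},&\beta=0,
\end{cases}
\end{equation}
which exceeds $1$.

\begin{corollary}
In this model a feasible generator exists if and only if $\eps^*\rho<1$. Suppose this holds. If $(1-\eps^*)\rho<1$, the power with exponent $\phi_+=-\kappa/\log\{(1-\eps^*)\rho\}$ is optimal among all generators. Otherwise $\V^*=v(\infty)$, which powers approach and no generator attains. The exponent $\phi^*$ is infeasible if $\eps^*>1/(1+\rho)$ and strictly suboptimal otherwise.
\end{corollary}

For $d=\beta=\phi=1$, formula \eqref{eq:B} gives $\alpha/(1+\alpha)^{3/2}$, the value found by \citet{basu1998}. Take also $\alpha=1$ and $\eps^*=1/2$. Then $\phi^*=1$ has breakdown point $0.354$ and scale efficiency $54.1\%$. The optimum $\phi_+=2$ has breakdown point $1/2$ and scale efficiency $60.4\%$, with the same location efficiency. For $\beta>1$, every generator has breakdown point zero in this model.

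\subsection{A gamma model in which two powers are needed}

Let $f_\theta(x)=s^2xe^{-sx}$ for $x>0$, with $s=e^\theta$. Take $W_\theta=1$ and $\alpha=\beta=1$. Then $\rho_1=0$, $\rho_2=4/e$, $\tau_1(g)=0$ and $\tau_2(g)=32/27$ for all $g$, and
\begin{equation}\label{eq:vgamma}
v(\phi)=\frac{4(544+192\phi+45\phi^2)}{243(3+\phi)^2}.
\end{equation}
This function is largest at $0$. It decreases up to $\phi=256/39$ and increases afterwards, so more curvature does not always lower the variance. Put
\[
\eps_0=1-\tfrac{27}{32}\,2^{-39/256}\approx0.241,\qquad \eps_1=\frac{8e}{8e+27}\approx0.446 .
\]
For $\eps^*>\eps_1$ we have $I=\emptyset$ and $J=\{0\}$.

\begin{corollary}
In this model the following generators are optimal among all generators:
\[
\begin{array}{lll}
0<\eps^*\le\eps_0: & x^{256/39}, & \V^*\approx0.674;\\[4pt]
\eps_0<\eps^*\le\eps_1: & x^{\phi_+},\quad \phi_+=\dfrac{\log2}{\log[27/\{32(1-\eps^*)\}]}, & \V^*=v(\phi_+);\\[12pt]
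\eps_1<\eps^*\le\frac12: & \log x+\dfrac{x^{\phi_-}}{\phi_-},\quad \phi_-=\dfrac{\log2}{\log\{e/(4\eps^*)\}}, & \V^*=\dfrac{2176}{2187}.
\end{array}
\]
In the last range no power is feasible. At $\eps_1$ the frontier jumps from about $0.749$ to about $0.995$.
\end{corollary}

\subsection{Discrete models}

The Poisson and geometric models with mean in $\Theta=[1,\infty)$ satisfy all our assumptions when $a>1$ and $\beta>0$. Here breakdown means that the fitted mean diverges, and $\rho=0$. Hence Theorem~\ref{thm:front}(a) always applies, and the feasible exponents are those not exceeding $\phi_+$. In the geometric model with $\beta=1$ we have $\tau\ge1+\alpha$. So $\phi_+>\phi^*$ there too, although all $L^a$ norms are bounded by one. For $\alpha\ge1$, every power has breakdown point $1/2$ in that model.

\subsection{Hyperparameter tuning}

\citet{roy2026} leave the optimization over $(\alpha,\beta)$ open. In the normal model its value is the Cram\'er--Rao bound at every $\eps^*$. This remains true if we insist on $\beta=1$, which needs no density estimate.

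\begin{proposition}\label{prop:tune}
In the normal model let $\beta=1$, $0<\alpha<2^{2/d}-1$ and
\[
\phi=\frac{\log(1+1/\alpha)}{\log2-(d/2)\log(1+\alpha)}.
\]
Then $x^\phi$ has breakdown point $1/2$. With $\mathcal I_\theta$ the Fisher information,
\[
\mathcal I_\theta^{-1}\preceq V_\theta(\phi)\preceq e^{(d+2)\alpha^2}\mathcal I_\theta^{-1}\qquad\text{for all }\theta.
\]
The left inequality holds for every choice of $(\alpha,\beta,\phi)$ with finite variance.
\end{proposition}

\section{Conclusion}

The choice of a GAB generator under a breakdown constraint reduces to the choice of two exponents. The reduction is universal, while the best exponents depend on the model through $v$, the $\rho_i$ and the $\tau_i$. We have not treated models in which $\int f_\theta^a$ is nonconstant but bounded away from zero, nor the problem in one fixed unit for models without dilation invariance. Proposition~\ref{prop:tune} also shows that variance and breakdown point alone cannot select $\alpha$. A further criterion, such as maximum bias, is needed for that.

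\appendix

\section{Additional Technical Details}\label{app:calc}

In all the models below, (A1)--(A2) hold because the scores are linearly independent polynomials of mean zero, the densities decay at least exponentially, locally uniformly in $\theta$, and $a>1/2$.

\subsection{The normal model}\label{app:normal}

\emph{Constants.} Put $\nu=d/2$, so that $\int f_\theta^s=\|f_\theta\|_\infty^{s-1}s^{-\nu}$ for $s>0$. For $\beta<1$, let $q=\alpha/(1-\beta)$ and let $h_\theta$ be the normal density proportional to $f_\theta^q$. Then $r_\theta(k)$ equals $r_\theta(h_\theta)$ times the power mean of order $\beta$ of $k/h_\theta$ under $h_\theta$. This mean is at most one. So $\rho_\theta=r_\theta(h_\theta)$, which is
\[
\Big\{\Big(\int f_\theta^q\Big)^{1-\beta}\Big/\int f_\theta^a\Big\}^{1/\beta}\quad(\beta>0),\qquad \exp\int h_\theta\log(h_\theta/f_\theta)\quad(\beta=0).
\]
For $\beta=1$, $\rho_\theta=\|f_\theta\|_\infty^\alpha/\int f_\theta^a$, which narrow normal densities $k$ approach. In each case $\rho_\theta$ is the constant \eqref{eq:rhonormal}, and (B1) follows. To see that $\tau_2(g)=\rho$, choose $\theta$ with $h_\theta=g$ if $\beta<1$, and let the scatter grow if $\beta=1$. Since $\bar u\ne0$ (see below), $\rho>1$ by Remark~\ref{rem:star}.

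\emph{Condition (B2).} For $\beta<1$ put $s=\max(\beta,1/2)$. Monotonicity of power means and subadditivity give
\[
\bar r_\theta\le\rho\Big(\eps^s+\int h_\theta^{1-s}g^s\Big)^{1/s}.
\]
The integral is an affinity between two normal laws, and it tends to zero when $\theta$ escapes. For $\beta=1$,
\[
\bar r_\theta\le\rho\{\eps+\E_g(f_\theta/\|f_\theta\|_\infty)^\alpha\}.
\]
A lower bound on $y_\theta$ bounds the determinant of the scatter from above. Along a subsequence, therefore, either its least eigenvalue tends to zero, or it stays bounded while the mean diverges. In both cases the expectation tends to zero by bounded convergence.

\emph{Conditions (B3)--(B4).} For (B3), dilate a fixed normal density in the direction that sends $y_\theta$ to $-\infty$. For the first half of (B4), fix a normal $k$ with $r_\theta(k)\ge\rho'$ and translate $f_\theta$ and $k$ together to infinity. The second half holds because $\rho_\theta$ is constant and $y_\theta$ takes all real values.

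It remains to show that these two sequences $k_m$ are remote. For $\beta>0$, $r_\theta(k_m)\to0$ locally uniformly. For $\beta=0$, note that $k_m\to0$ almost everywhere. Given a compact $C$, the function $H=\sup_Ch_\theta$ has Gaussian tails, and for $\theta\in C$
\[
0\le\log\frac{r_\theta(g_{\eps,k_m})}{(1-\eps)r_\theta(g)}\le\int H\log(1+k_m/g).
\]
Now $\log(1+k_m/g)\le(k_m/H)^{1/2}+\log(1+H/g)$. Under the finite measure $H\,d\mu$, the first term is bounded in $L^2$ and the second is integrable. By uniform integrability the integral tends to zero.

If $\beta>1$, narrow normal densities give $\rho_\theta=\infty$, while (B3) and the first half of (B4) still hold. Step 1 of the proof of Theorem~\ref{thm:bp} uses nothing else, so $\eps(\psi)=0$ for every $\psi$.

\emph{Variance.} By affine invariance take $g=N(0,I_d)$. Put $R=|X|^2/2$, $\gamma=a-1$, $b=2a-1$ and $\omega=a^2/b=1+\gamma^2/b$. Then $w=a^\nu e^{-\gamma R}$, the escort law is $N(0,I_d/a)$, and $w^2g$ is $\omega^\nu$ times the density of $N(0,I_d/b)$.

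An orthonormal basis of scores consists of the coordinates $X_j$, traceless quadratic forms, and $(R-\nu)/\sqrt\nu$. Only the last has a nonzero escort mean, namely $-\sqrt\nu\,\gamma/a$. By spherical symmetry $V_\theta(\phi)$ is diagonal in this basis. Under $N(0,I_d/b)$, $R$ has mean $\nu/b$ and variance $\nu/b^2$. Formula \eqref{eq:if} now gives the diagonal entries $\omega^{\nu+1}$ for location, $\omega^{\nu+2}$ for shape, and
\begin{equation}\label{eq:scale}
v_{\rm sc}(\phi)=a^2\,\frac{\omega^\nu b^{-2}\{a^2+\nu\gamma^2(1+b\phi)^2\}-\nu\gamma^2\phi^2}{(1+\nu\gamma^2\phi)^2}
\end{equation}
for scale. The derivative of \eqref{eq:scale} is a positive multiple of
\[
-(1+\nu)\gamma^2/b^2-\phi\{\omega^{-\nu}-1+\nu(\omega-1)\}.
\]
The term in braces is nonnegative by convexity of $\omega^{-\nu}$, so $v$ is strictly decreasing.

\subsection{The gamma model}

Here $\int f_\theta^2=s/4$ and $r_\theta(k)=4\int sxe^{-sx}k(x)\,dx$, so $\rho_\theta=4/e$. No escaping sequence has $y_\theta$ bounded, so $\rho_1=0$. By scale invariance take $g(x)=xe^{-x}$. Then $r_\theta(g)=8s/(1+s)^3$, which vanishes at both ends and has maximum $32/27$ at $s=1/2$. These facts and the linearity of $r_\theta$ give the constants and (B1)--(B4).

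At $s=1$ we have $u=2-x$, $w=4xe^{-x}$, $\bar u=1/2$ and $S=3/4$. Also $w^2g$ is $32/27$ times a gamma density with mean $4/3$ and variance $4/9$. Hence
\[
v(\phi)=\frac{16}{(3+\phi)^2}\left[\frac{32}{27}\Big\{\frac49+\Big(\frac16+\frac\phi2\Big)^2\Big\}-\frac{\phi^2}4\right],
\]
which is \eqref{eq:vgamma}. Its derivative has the sign of $78\phi-512$, and $v(\infty)=20/27<v(0)$.

\subsection{The discrete models}

Let $\sigma$ be the standard deviation of $f_\theta$. In both models $\max f_\theta\asymp\sigma^{-1}$ and $\sum f_\theta^s\asymp\sigma^{1-s}$ for each $s>0$. Escape means $\sigma\to\infty$, and then $y_\theta\to-\infty$. So $\rho=0$, (B3) holds, and (B2) and (B4) are vacuous.

For any mass function $h$, the sum $\sum f_\theta^\alpha h^\beta$ is at most $\max f_\theta^\alpha$ if $\beta\ge1$, and at most $(\sum f_\theta^{\alpha/(1-\beta)})^{1-\beta}$ if $\beta<1$. Thus $\|f_\theta\|_a\bar r_\theta=O(\sigma^{1/a-1/\max(\beta,1)})$, which gives (B1). Finally, for $f_\theta(x)=\pi(1-\pi)^x$, $\beta=1$ and $\pi\to0$, we have $\sum f_\theta^\alpha g\sim\pi^\alpha$ and $\sum f_\theta^a\sim\pi^\alpha/a$. Hence $\tau\ge a=1+\alpha$.

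\section{Proofs of the Results}

\subsection{Proof of Proposition~\ref{prop:if}}

Put $\Lambda=\log(f_{\theta+\delta}/g)$, $Z=\log(1+t\zeta)$, $\Delta=y_{\theta+\delta}-y_\theta$ and $\ell=\log r_{\theta+\delta}(ge^Z)$. Starred moments refer to the escort of $g$. We have $\Delta=\log\E^*e^{a\Lambda}$ and
\[
\ell=\frac{\log\E^*e^{\alpha\Lambda+\beta Z}-\Delta}{\beta}\quad(\beta>0),\qquad
\ell=\frac{\E^*\{e^{\alpha\Lambda}(Z-\Lambda)\}}{\E^*e^{\alpha\Lambda}}\quad(\beta=0).
\]
By (A1) these are $C^2$ in $(\delta,t)$ near zero and can be differentiated under the integral. For every $\beta\ge0$, up to $o(|\delta|^2+t^2)$,
\begin{align*}
\Delta&=a\E^*\Lambda+\tfrac12a^2\var^*\Lambda,\\
\ell&=\E^*(Z-\Lambda)+\alpha\cov^*(\Lambda,Z)+\tfrac12\beta\var^*Z-\tfrac12(a+\alpha)\var^*\Lambda.
\end{align*}
With $y=y_\theta+z$, \eqref{eq:Gamma} gives, to the same order,
\[
\frac{\Gamma(y+\Delta,e^\ell)-\Psi(y)}{\Psi'(y)}=\Delta+a\ell+\phi\big(\tfrac12\Delta^2+a\Delta\ell+\tfrac12a\beta\ell^2\big).
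\]
The terms $\E^*\Lambda$ cancel in $\Delta+a\ell$, and in the remaining terms $\Lambda$ may be replaced by $\delta^\top u$. Apart from terms in $t$ alone, the right side is
\[
a\alpha\Big[t\,\delta^\top\{\cov^*(u,\zeta)+\phi\bar u\,\E^*\zeta\}-\tfrac12\delta^\top(S+\phi\bar u\bar u^\top)\delta\Big].
\]
Since $\cov^*(u,\zeta)=\E_g\{w(u-\bar u)\zeta\}$ and $\E^*\zeta=\E_g\{(w-1)\zeta\}$, the implicit function theorem gives the first claim.

For $\beta=1$, let $P_n$ be the empirical mean. The empirical criterion at $\vartheta$ is $a\Psi(z+\log P_nf_\vartheta^\alpha)-\alpha\Psi(z+y_\vartheta)$. By (A2) and the delta method, its gradient at $\theta$ is
\begin{multline*}
a\alpha\Big\{\Psi'(y+\log P_nw)\frac{P_n(wu)}{P_nw}-\Psi'(y)\bar u\Big\}\\
=a\alpha\Psi'(y)P_n\{w(u-\bar u)+\phi(w-1)\bar u\}+o_P(n^{-1/2}).
\end{multline*}
By (A1) and the uniform law of large numbers, its Hessian converges uniformly near $\theta$ to a continuous limit. At $\theta$ this limit is $-a\alpha\Psi'(y)(S+\phi\bar u\bar u^\top)$. With probability tending to one, the criterion is therefore strongly concave on a fixed ball around $\theta$ and has one stationary point there, at distance $O_P(n^{-1/2})$ from $\theta$. Expanding the gradient gives $\hat\theta_n-\theta=P_n\IF_\phi+o_P(n^{-1/2})$.\qed

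\subsection{Proof of Proposition~\ref{prop:worst}}

If $\bar u=0$, then $V_\theta$ is constant. Otherwise put $s=\bar u^\top S^{-1}\bar u$ and $t=\phi s/(1+\phi s)$. The Sherman--Morrison formula gives
\[
\IF_\phi=\IF_0+\frac ts\,S^{-1}\bar u\,(w-1-\bar u^\top\IF_0).
\]
So $V_\theta$ extends to $t=1$, and $\operatorname{tr}(W_\theta V_\theta)$ is continuous and convex in $t\in[0,1]$. Its maximum over any closed interval of $\phi$ is therefore attained at an endpoint. For fixed $\theta$, the values $\phi_\psi(y_\theta+z)$, $z\in\R$, form an interval with closure $[\lo,\hi]$. Take the supremum over $z$ and then over $\theta$.\qed

\subsection{Proof of Lemma~\ref{lem}}

(i) We have $\Psi(y+a\log r)=\Psi(y)+a\int_0^{\log r}\Psi'(y+at)\,dt$. Since $\Psi'$ is nondecreasing and $\beta<a$, this is at least \eqref{eq:Gamma}, for either sign of $\log r$. If $\Psi(-\infty)=-\infty$, the limit follows from this inequality. Otherwise $\Psi'(y)\to0$ as $y\to-\infty$, and it follows from \eqref{eq:Gamma}.

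(ii) Clearly $c_1\le c_2$. For $r\ge1$, $\Gamma(y,r)\ge\Psi(y)\to\infty$, so $c_2\le1$. Since $\Gamma(0,1)>\Psi(-\infty)$, continuity in $r$ gives $c_1<1$.

For $0<r<1$, let $\tilde\phi$ be the average of $\phi_\psi$ over $[y+\beta\log r,y]$, read as $\phi_\psi(y)$ if $\beta=0$. Then $\Psi'(y+\beta\log r)=r^{\beta\tilde\phi}\Psi'(y)$, and differentiation gives
\begin{equation}\label{eq:der}
\partial_y\Gamma(y,r)=\Psi'(y)D(\tilde\phi,r),\qquad
D(\phi,r)=\begin{cases}(ar^{\beta\phi}-\alpha)/\beta,&\beta>0,\\ 1+\alpha\phi\log r,&\beta=0.\end{cases}
\end{equation}
The function $D(\phi,r)$ decreases in $\phi$ and has the sign of $r-c(\phi)$. If $r<c(\lo)$, then $\Gamma(\cdot,r)$ is decreasing, so by (i) it is at most $\Psi(-\infty)$. Hence $c_1\ge c(\lo)$. If $c(\hi)<r<1$, then $\partial_y\Gamma\ge\Psi'(0)D(\hi,r)>0$ for $y\ge0$, so $\Gamma(y,r)\to\infty$. Hence $c_2\le c(\hi)$.

(iii) Choose $r'\in(r,c_2)$, so that $\Gamma(\cdot,r')$ is bounded above on $[0,\infty)$. If $\Psi'$ were bounded, \eqref{eq:Gamma} would give $\Gamma(y,r')=\Psi(y)+O(1)\to\infty$. So $\Psi'(y)\to\infty$, and
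\[
\Gamma(y,r)\le\Gamma(y,r')-a\log(r'/r)\,\Psi'(y+\beta\log r)\to-\infty.
\]

(iv) The inequality $\Gamma(y,r)>\Psi(-\infty)$ is immediate if $r\ge1$. It is also immediate if $\phi_1=0$, since then $\Psi(-\infty)=-\infty$. Let $r<1$. By \eqref{eq:der}, $\Gamma(\cdot,r)$ is strictly increasing on $\R$ if $r>c(\phi_2)$, and on a left half-line if $r>c(\phi_1)$. By (i) it exceeds $\Psi(-\infty)$ there. In particular $c_1\le c(\phi_1)$. If $r<c(\phi_2)$, then \eqref{eq:der} is negative for large $y$, so $c_2\ge c(\phi_2)$. The reverse inequalities come from (ii).\qed

\subsection{Proof of Theorem~\ref{thm:bp}}

Steps 1--3 show that any generator breaks down at every $\eps\in(B(c_1,c_2),1/2]$. Step 4 proves the converse for two-power generators. We use repeatedly that
\[
r_\theta(g_{\eps,k})\ge\max\{(1-\eps)r_\theta(g),\ \eps r_\theta(k)\}.
\]

\noindent\textbf{Step 1: $\eps\rho_1>c_1$.} Choose $r\in(c_1,\eps\rho_1)$ and $y^*$ with $\Gamma(y^*,r)>\Psi(-\infty)$. By (B4) there are $\theta_m$ with $y_{\theta_m}\to y_0\in\R$ and remote $k_m$ with $\eps r_{\theta_m}(k_m)\ge r$. Take $z=y^*-y_0$. By (B3) we can choose $g=f_\eta$ with $\Psi(y_\eta+z)<\Gamma(y^*,r)$. Then
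\[
\liminf_m F_z(\theta_m;g_{\eps,k_m})\ge\Gamma(y^*,r).
\]
Let $C$ be compact. The ratio $\|g\|_a/\|f_\theta\|_a$ is bounded away from zero on $C$. Remoteness and \eqref{eq:holder} therefore give $r_\theta(g_{\eps,k_m})\le\|g\|_a/\|f_\theta\|_a$ on $C$ for large $m$. By Lemma~\ref{lem}(i), $F_z(\theta;g_{\eps,k_m})\le\Psi(y_\eta+z)$ on $C$. So there is breakdown.

\medskip\noindent\textbf{Step 2: $\eps\rho_2>c_2$.} Choose $r\in(c_2,\eps\rho_2)$, any $g$, and $z=0$. There are $y_m\to\infty$ with $\Gamma(y_m,r)\to\infty$. By (B4), for large $m$ there are $\theta_m$ and $k_m$ with $y_{\theta_m}=y_m$ and $\eps r_{\theta_m}(k_m)\ge r$. Thus $F_0(\theta_m;g_{\eps,k_m})\to\infty$. On a compact set, (B1) bounds the criterion from above uniformly in $k$. So there is breakdown.

\medskip\noindent\textbf{Step 3: $(1-\eps)\tau_i(g)<c_i$ for some $g$ and both $i$.} Here $c_1>0$, so $\Psi(-\infty)$ is finite. Choose $s_i$ and $\delta>0$ with $(1-\eps)\tau_i(g)+\delta<s_i<c_i$. There is $y_0$ such that
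\[
(1-\eps)r_\theta(g)\le s_1-\delta\ \text{ if }y_\theta\le y_0,\qquad (1-\eps)r_\theta(g)\le s_2-\delta\ \text{ for all }\theta.
\]
By the definition of $c_1$ and strict monotonicity in $r$, $\Gamma(y,s_1)<\Psi(-\infty)$ for all $y$. By Lemma~\ref{lem}(iii), we can fix $z$ so large that $\Gamma(y,s_2)<\Psi(-\infty)$ for all $y\ge y_0+z$.

Let $k_m=f_{\theta_m}$ be the sequence in (B3), and let $C$ be compact. For large $m$, remoteness bounds $F_z(\theta;g_{\eps,k_m})$ by $\Gamma(y_\theta+z,s_1)$ on $C\cap\{y_\theta\le y_0\}$, and by $\Gamma(y_\theta+z,s_2)$ on $C\cap\{y_\theta\ge y_0\}$. Both sets are compact. So the supremum over $C$ is at most a constant that is smaller than $\Psi(-\infty)$ and does not depend on $m$. On the other hand $r_{\theta_m}(k_m)=1$, so Lemma~\ref{lem}(i) gives
\[
F_z(\theta_m;g_{\eps,k_m})\ge\Gamma(y_{\theta_m}+z,\eps)\to\Psi(-\infty).
\]
So there is breakdown. This proves $\eps(\psi)\le B(c_1,c_2)$.

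\medskip\noindent\textbf{Step 4: attainment.} Let $\psi=\psi_{\phi_1,\phi_2}$ and $\eps<B(c_1,c_2)$, and fix $g$ and $z$. We first find $\theta_0$ with
\[
L:=\Gamma\big(y_{\theta_0}+z,(1-\eps)r_{\theta_0}(g)\big)>\Psi(-\infty).
\]
By \eqref{eq:B}, one of three cases occurs, and Lemma~\ref{lem}(iv) applies in each. If $c_1=0$, take the true parameter. If $(1-\eps)\tau_2(g)>c_2$, take any $\theta_0$ with $(1-\eps)r_{\theta_0}(g)>c_2$. If $(1-\eps)\tau_1(g)>c_1$, fix $r$ strictly between these numbers, and take $\theta_0$ with $(1-\eps)r_{\theta_0}(g)\ge r$ and $y_{\theta_0}$ sufficiently negative. Then $F_z(\theta_0;g_{\eps,k})\ge L$ for every $k\in\K$.

Next we show that every escaping sequence satisfies
\begin{equation}\label{eq:esc}
\limsup_m\Gamma(y_{\theta_m}+z,\bar r_{\theta_m})\le\Psi(-\infty).
\end{equation}
Passing to a subsequence, assume that $y_{\theta_m}$ converges in $[-\infty,\infty]$.
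\begin{itemize}
\item If the limit is $-\infty$, Lemma~\ref{lem}(i) bounds the terms by $\Psi(z+a\log(\|f_{\theta_m}\|_a\bar r_{\theta_m}))$, and (B1) applies.
\item If the limit is finite, then $\rho_1\ge1$, and (B2) gives $\limsup\bar r_{\theta_m}\le\eps\rho_1<c_1$. The definition of $c_1$ applies.
\item If the limit is $+\infty$, then $\rho_2\ge1$, and (B2) gives $\limsup\bar r_{\theta_m}\le\eps\rho_2<c_2$. Lemma~\ref{lem}(iii) applies.
\end{itemize}
Fix $L'\in(\Psi(-\infty),L)$. Since $\Theta$ has a compact exhaustion, \eqref{eq:esc} yields a compact $C$ with $F_z(\theta;g_{\eps,k})\le L'$ for all $\theta\notin C$ and all $k\in\K$. So there is no breakdown at $(\eps,g,z)$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}

By Lemma~\ref{lem}(ii), $\lo\le\phi_1\le\phi_2\le\hi$ and $\phi_1<\infty$. Proposition~\ref{prop:worst} gives
\[
\V(\psi_{\phi_1,\phi_2})=\max\{v(\phi_1),v(\phi_2)\}\le\V(\psi).
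\]
By Lemma~\ref{lem}(iv), the two generators have the same constants $c_1,c_2$. Theorem~\ref{thm:bp} gives $\eps(\psi_{\phi_1,\phi_2})=B(c_1,c_2)\ge\eps(\psi)$.\qed

\subsection{Proof of Theorem~\ref{thm:front}}

Write $\eps=\eps^*$. The inequality $B(c_1,c_2)\ge\eps$ is equivalent to the conditions
\begin{equation}\label{eq:feas}
\begin{gathered}
c_1\ge\eps\rho_1,\qquad c_2\ge\eps\rho_2,\\
\text{for each }g,\quad c_1\le(1-\eps)\tau_1(g)\ \text{ or }\ c_2\le(1-\eps)\tau_2(g).
\end{gathered}
\end{equation}
By Theorem~\ref{thm:bp} these are necessary for feasibility, and sufficient for two-power generators. Since $c_1\le c_2$ and $\tau_1\le\tau_2$, they imply
\begin{equation}\label{eq:nec}
c_2\ge\eps\rho,\qquad c_1\le(1-\eps)\tau.
\end{equation}
When $c_1=c_2$, \eqref{eq:feas} and \eqref{eq:nec} are equivalent. This identifies the feasible powers. Below, $\phi_1$ and $\phi_2$ are the exponents that Theorem~\ref{thm:complete} assigns to $\psi$.

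(a) Let $\psi$ be feasible and define $\phi$ by $c(\phi)=\max(c_1,\eps\rho)<1$. By \eqref{eq:nec} and $I\ne\emptyset$, we have $\phi\in I\cap[\phi_1,\phi_2]$. Proposition~\ref{prop:worst} gives $v(\phi)\le\V(\psi)$.

(b) Any $\phi\in J$ with $c(\phi)\ge\eps\rho_2$ would lie in $I$. Hence $c(\phi)<\eps\rho_2$ on $J$.

Let $\psi$ be feasible. Then $\eps\rho_2\le c_2\le1$. Every $g$ in the definition of $\tau'$ has $(1-\eps)\tau_2(g)<c_2$, so \eqref{eq:feas} forces $c_1\le(1-\eps)\tau_1(g)$. Together with \eqref{eq:nec} and $c_1\ge\eps\rho_1$, this gives $\phi_1\in J$. Thus $\phi_1<\phi_-\le\phi_2$, and Proposition~\ref{prop:worst} gives $\V(\psi)\ge\max\{v(\phi_1),v(\phi_-)\}$.

Conversely, let $\eps\rho_2\le1$ and $\phi\in J$. The pair $(c(\phi),\eps\rho_2)$ satisfies \eqref{eq:feas}: the first alternative holds for the $g$ in the definition of $\tau'$, and the second for all other $g$. So $\psi_{\phi,\phi_-}$ is feasible, and its worst-case variance is $\max\{v(\phi),v(\phi_-)\}$.\qed

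\subsection{Proof of Proposition~\ref{prop:tune}}

Here $\tau=\rho=(1+\alpha)^{d/2}<2$ and $c(\phi)=\rho/2$, so \eqref{eq:B} equals $1/2$. In the notation of Appendix~\ref{app:normal}, $1\le\omega\le1+\alpha^2$. Every diagonal entry of $V_\theta(\phi)$ is therefore at most
\[
v_{\rm sc}(0)=\omega^{\nu+2}(1+\nu\alpha^2/a^2)\le e^{(2\nu+2)\alpha^2}.
\]
For any $(\alpha,\beta,\phi)$, \eqref{eq:if} and $\E_gu=0$ show that $\E_g(\IF_\phi u^\top)$ is the identity matrix. The Cauchy--Schwarz inequality then gives $V_\theta(\phi)\succeq\mathcal I_\theta^{-1}$.\qed

\end{document}
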